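\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathrm{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Pooling Eigenvalues: A Short Proof of the Elasso Path Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The elasso of Tyler and Yi is a penalized covariance estimate whose eigenvalues merge, two groups at a time, as the tuning constant grows. We give a short, self-contained proof of their closed form for this path. With the tuning constant held fixed, each merger subtracts a nonnegative term from the objective function, and what remains can be minimized one eigenvalue at a time.
\end{abstract}

\section{Introduction and Motivation} \label{Sec:Intro}
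The eigenvalues, or roots, of a sample covariance matrix tend to be more dispersed than those of the population. \citet{TY:2018} showed that penalizing a linear combination of the ordered log-roots reduces this dispersion and makes some of the estimated roots exactly equal. They called the method the \emph{elasso}. Their main result, Theorem 3.1 of the arXiv version to which we refer throughout, describes its whole solution path. In dimension $q$, the estimate passes through $q$ nested groupings of the roots, and is given by an explicit formula between consecutive knots.

Their proof follows the minimizer as the tuning constant $\eta$ increases. Convexity of the penalty and coercivity give existence and uniqueness, a compactness argument gives continuity in $\eta$, and an induction over the knots then appeals to this continuity. Later papers obtain existence, uniqueness and continuity from geodesic convexity \citep{TY:2019, YT:2026}, but we know of no other proof of the formula for the path.

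The proof given here fixes $\eta$ and verifies the formula by a chain of inequalities. It rests on one observation. The reciprocals of the candidate roots for two adjacent groups are affine in $\eta$, so once they have crossed they stay crossed. A merger made at an earlier knot is therefore, at the present value of $\eta$, a merger of two groups which are tied or out of order. Any such merger yields a lower bound for the objective function. Convexity of the penalty, compactness and continuity of the minimizer are not needed, and existence and uniqueness come out as conclusions.

Merging groups which are out of order is the pool-adjacent-violators algorithm of \citet{Ayer:1955}, and our lower bound is a form of the known fact that pooling preserves dual feasibility \citep{Best:1990}; see \citet{Barlow:1972} and \citet{Best:2000} for losses other than squared error. Pooling is a standard tool for sorted penalties \citep{Bogdan:2013, Gagneux:2025}. For covariance matrices, it appears in Stein's isotonized estimator \citep{Stein:1975, Lin:1985}, which pools ratios by the rule used below, and as a projection step in \citet{Szwagier:2025}. Paths on which groups only merge are also known from nearly-isotonic regression \citep{Tibshirani:2011, Matsuda:2021}. Our contribution is to recognize the mergers of the elasso as a valid run of the pooling algorithm at every later value of $\eta$, and to turn this into a direct proof.

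Section \ref{Sec:roots} sets up the problem and reduces it to one about the roots. Section \ref{Sec:pool} gives the pooling inequality and the path theorem, Theorem \ref{Thrm:path}, followed by its extension to ties. Section \ref{Sec:discuss} contains a small example and some remarks. All proofs are in the appendix, and they use none of the results cited above.

\section{Penalized covariance matrices and their roots} \label{Sec:roots}
Let $S_n = P_n \diag\{d_1, \ldots, d_q\} P_n^\tran$, with $P_n$ orthogonal and $d_1 \ge \cdots \ge d_q > 0$. For a positive definite symmetric matrix $\Sigma$, written $\Sigma > 0$, denote the roots by $\lambda_1 \ge \cdots \ge \lambda_q > 0$ and put $\Lambda = \diag\{\lambda_1, \ldots, \lambda_q\}$. Any vector $\lambda$ satisfying these inequalities is called \emph{ordered}. For $\eta \ge 0$, the elasso minimizes
\[
L(\Sigma) = \tr(\Sigma^{-1}S_n) + \log\det(\Sigma) + \eta \sum_{j=1}^q a_j \log \lambda_j
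\]
over $\Sigma > 0$, where the weights $a_1 \ge \cdots \ge a_q$ sum to zero. We exclude $a = 0$, for which there is no penalty and there are no knots. Then
\begin{equation} \label{eq:A}
A_k = a_1 + \cdots + a_k > 0 \quad \mbox{for } 1 \le k < q, \qquad A_q = 0,
\end{equation}
since $A_k \ge a_1 > 0$ if $a_k \ge 0$, and $A_k = -\sum_{j>k} a_j > 0$ otherwise.

The counterpart of $L$ for ordered vectors is
\[
\mL(\lambda) = \sum_{j=1}^q \{ d_j/\lambda_j + (1 + \eta a_j) \log \lambda_j \}.
\]
The two are related by a classical trace inequality, which follows from the extremal principle of \citet{Fan:1949}. Tyler and Yi make the same reduction.

\begin{lemma} \label{Lem:trace}
For every $\Sigma > 0$, $L(\Sigma) \ge \mL(\lambda)$, with equality if $\Sigma = P_n \Lambda P_n^\tran$. When $d_1 > \cdots > d_q$, this is the only case of equality.
\end{lemma}

\section{Pooling the roots} \label{Sec:pool}
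\subsection{Partitions and knots} \label{Sec:knots}
Assume for now that $d_1 > \cdots > d_q$. We first recall the construction of Tyler and Yi. Let $\mG = \{G(1), \ldots, G(r)\}$ be a partition of $\{1, \ldots, q\}$ into groups of consecutive indices, listed from left to right, and let $\tilde d_k$ and $\tilde a_k$ be the averages of the $d_j$ and the $a_j$ over $G(k)$. For $1 \le k < r$, put
\[
\widetilde\eta_k(\mG) = \frac{\tilde d_k - \tilde d_{k+1}}{\tilde a_k \tilde d_{k+1} - \tilde a_{k+1} \tilde d_k}
\]
if the denominator is positive, and $\widetilde\eta_k(\mG) = \infty$ if it is not. Let $\eta(\mG) = \min_k \widetilde\eta_k(\mG)$, with $\eta(\mG) = \infty$ when $r = 1$.

Start from the partition $\mG_q$ into singletons. Given $\mG_r = \{G_r(1), \ldots, G_r(r)\}$ with $r \ge 2$, let $k_r^*$ minimize $\widetilde\eta_k(\mG_r)$, and form $\mG_{r-1}$ by merging $G_r(k_r^*)$ with $G_r(k_r^*+1)$. The \emph{knots} are the numbers $\eta_r = \eta(\mG_r)$, and we set $\eta_{q+1} = 0$.

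For a given $\eta \ge 0$, define the \emph{level} of a group $G$ by
\begin{equation} \label{eq:level}
t(G) = \frac{\sum_{j \in G} (1 + \eta a_j)}{\sum_{j \in G} d_j}.
\end{equation}
A level may be zero or negative. Levels have two immediate properties. First, for adjacent groups $G$ and $H$,
\begin{equation} \label{eq:mean}
t(G \cup H) \mbox{ is a weighted average of } t(G) \mbox{ and } t(H).
\end{equation}
Second, since $\tilde d_k > \tilde d_{k+1}$, the identity
\begin{equation} \label{eq:gap}
\tilde d_k \tilde d_{k+1} \{ t(G(k+1)) - t(G(k)) \}
= (\tilde d_k - \tilde d_{k+1}) - \eta \, (\tilde a_k \tilde d_{k+1} - \tilde a_{k+1} \tilde d_k)
\end{equation}
shows that
\begin{equation} \label{eq:cross}
t(G(k)) < t(G(k+1)) \quad \Longleftrightarrow \quad \eta < \widetilde\eta_k(\mG),
\end{equation}
the two levels being equal at $\eta = \widetilde\eta_k(\mG)$ when this is finite. Thus the levels of $\mG$ are strictly increasing exactly when $\eta < \eta(\mG)$. These properties determine the order of the knots.

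\begin{lemma} \label{Lem:knots}
If each $k_r^*$ is unique, then $0 < \eta_q < \cdots < \eta_2 < \eta_1 = \infty$.
\end{lemma}

\subsection{The solution path} \label{Sec:path}
Now fix $\eta \ge 0$, and attach to each partition $\mG_s$ the function
\[
F_s(\lambda) = \sum_{G \in \mG_s} \sum_{j \in G} d_j \{ 1/\lambda_j + t(G) \log \lambda_j \}.
\]
This is a function of all $q$ roots, which are not required to be equal within groups. By \eqref{eq:level}, $F_q = \mL$. Once $\eta$ has reached $\eta_s$, passing from $F_s$ to $F_{s-1}$ only moves weight from larger log-roots to smaller ones.

\begin{lemma} \label{Lem:pool}
Let $2 \le s \le q$ and $\eta \ge \eta_s$. Then $F_s(\lambda) \ge F_{s-1}(\lambda)$ for every ordered $\lambda$, with equality if $\lambda$ is constant on the groups of $\mG_{s-1}$.
\end{lemma}

The lemma can be applied repeatedly until one reaches a partition $\mG_r$ with $\eta < \eta_r$. Its levels are increasing, so minimizing $F_r$ term by term produces an ordered vector. This gives the theorem of Tyler and Yi.

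\begin{theorem} \label{Thrm:path}
Let $d_1 > \cdots > d_q > 0$, and let $k_2^*, \ldots, k_q^*$ be unique. Then $0 < \eta_q < \cdots < \eta_1 = \infty$. For $\eta_{r+1} \le \eta < \eta_r$, the unique minimizer of $\mL$ over ordered vectors is given by
\[
\widehat\lambda_j = \frac{\tilde d_k}{1 + \eta \tilde a_k}, \qquad j \in G_r(k), \quad k = 1, \ldots, r,
\]
where the averages refer to $\mG_r$, and the unique minimizer of $L$ over $\Sigma > 0$ is
\[
\widehat\Sigma_\eta = P_n \diag\{\widehat\lambda_1, \ldots, \widehat\lambda_q\} P_n^\tran .
\]
\end{theorem}

In their appendix, Tyler and Yi state that ties affect only the distinctness of the knots. The same argument proves this extension.

\begin{theorem} \label{Thrm:ties}
Let $d_1 \ge \cdots \ge d_q > 0$. Put $\widetilde\eta_k(\mG) = 0$ whenever $\tilde d_k = \tilde d_{k+1}$, and let $k_r^*$ be any minimizing index. Then $0 \le \eta_q \le \cdots \le \eta_2 < \eta_1 = \infty$, and the unique minimizers of $\mL$ and $L$ are as in Theorem \ref{Thrm:path}. If the minimum defining $\eta_r$, $r \ge 2$, is attained at exactly $m$ indices, then $\eta_r = \cdots = \eta_{r-m+1} < \eta_{r-m}$.
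\end{theorem}

\section{An example and concluding remarks} \label{Sec:discuss}
\subsection{Three roots}
Take $d = (4,2,1)$ and $a = (1,0,-1)$. The singletons have levels $(1+\eta)/4$, $1/2$ and $1-\eta$. The last two meet at $\eta_3 = 1/2$, and their pooled level $(2-\eta)/3$ meets the first at $\eta_2 = 5/7$. At $\eta = 3/5$, Lemma \ref{Lem:pool} amounts to the identity
\begin{align*}
\mL(\lambda) = {} & 4\left(\frac{1}{\lambda_1} + \frac{2}{5}\log\lambda_1\right)
+ 2\left(\frac{1}{\lambda_2} + \frac{7}{15}\log\lambda_2\right) \\
& + \left(\frac{1}{\lambda_3} + \frac{7}{15}\log\lambda_3\right)
+ \frac{1}{15}\log\frac{\lambda_2}{\lambda_3}.
\end{align*}
The first three terms make up $F_2$. Among ordered vectors, $\widehat\lambda = (5/2, 15/7, 15/7)$ minimizes all four terms at once.

\subsection{Discussion}
The substance of Theorem \ref{Thrm:path} is that a group, once formed, never splits. Continuity of a path does not by itself exclude splitting, which does occur for related regression penalties \citep{Takahashi:2020}. Here it is excluded by \eqref{eq:cross}. Continuity of the elasso path then follows from the theorem, since the formulas on the two sides of a knot agree at the knot.

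The use of levels also avoids a case distinction. When $1 + \eta a_j \le 0$, the $j$th term of $\mL$ has no minimizer, so a pooling argument phrased in terms of the minimizers for individual groups would need extra care. Lemma \ref{Lem:pool} holds whatever the signs of the levels, and only the final levels need to be positive.

Finally, the proof of Theorem \ref{Thrm:path} uses the weights only through \eqref{eq:A}. That theorem therefore holds for every penalty $\sum_{k<q} A_k \log(\lambda_k/\lambda_{k+1})$ with positive coefficients $A_k$, whether or not the corresponding $a_j$ are monotone.

\appendix
\section*{Appendix: Proofs and the treatment of ties}
\subsection*{Proof for section \ref{Sec:roots}}
\emph{Proof of Lemma \ref{Lem:trace}:}
Write $B = P_n^\tran \Sigma^{-1} P_n = Q \Lambda^{-1} Q^\tran$ with $Q$ orthogonal. For a given $k$, the numbers $c_i = \sum_{j \le k} Q_{ji}^2$ lie in $[0,1]$ and sum to $k$. Hence
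\[
e_k := \sum_{j \le k} (B_{jj} - \lambda_j^{-1})
= \sum_{i \le k} (1 - c_i)(\lambda_k^{-1} - \lambda_i^{-1}) + \sum_{i > k} c_i (\lambda_i^{-1} - \lambda_k^{-1}) \ge 0,
\]
and $e_q = 0$. Summation by parts gives
\begin{equation} \label{eq:parts}
L(\Sigma) - \mL(\lambda) = \sum_{j=1}^q d_j (B_{jj} - \lambda_j^{-1}) = \sum_{k<q} (d_k - d_{k+1}) e_k \ge 0,
\end{equation}
with equality if $B = \Lambda^{-1}$. If the $d_j$ are distinct, equality forces every $e_k$ to vanish, so that $B_{jj} = \lambda_j^{-1}$ for all $j$. Since $\sum_{i,j} B_{ij}^2 = \tr(B^2) = \sum_j \lambda_j^{-2}$, the other entries of $B$ are then zero. \quad $\square$

\subsection*{Proofs for section \ref{Sec:pool}}
\emph{Proof of Lemma \ref{Lem:knots}:}
Since the $d_j$ are distinct, $\eta_q > 0$. Let $r \ge 2$. By \eqref{eq:A}, as $\eta \to \infty$ the first level of $\mG_r$ tends to $+\infty$ and the last to $-\infty$, so $\eta_r < \infty$ by \eqref{eq:cross}. At $\eta = \eta_r$, the levels of $\mG_r$ are strictly increasing except for one equality, at $k_r^*$. By \eqref{eq:mean}, the merger replaces these two levels by their common value. The levels of $\mG_{r-1}$ are thus strictly increasing at $\eta_r$, which means that $\eta_r < \eta_{r-1}$. \quad $\square$

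\medskip \noindent
\emph{Proof of Lemma \ref{Lem:pool}:}
Let $G$ and $H$ be the groups of $\mG_s$ which are merged, with $G$ on the left, and let $i$ be the last index in $G$. Since $\eta \ge \eta_s$, \eqref{eq:cross} and \eqref{eq:mean} give $t(G) \ge t(G \cup H) \ge t(H)$. Put
\[
u_j = \begin{cases}
d_j \{ t(G) - t(G \cup H) \} \ge 0, & j \in G, \\
d_j \{ t(H) - t(G \cup H) \} \le 0, & j \in H.
\end{cases}
\]
By \eqref{eq:level} the $u_j$ sum to zero, and so
\[
F_s(\lambda) - F_{s-1}(\lambda) = \sum_{j \in G \cup H} u_j \log \lambda_j = \sum_{j \in G \cup H} u_j \log(\lambda_j/\lambda_i).
\]
Every term of the last sum is nonnegative when $\lambda$ is ordered, and is zero when $\lambda$ is constant on $G \cup H$. \quad $\square$

\medskip \noindent
\emph{Proof of Theorem \ref{Thrm:path}:}
The statement on the knots is Lemma \ref{Lem:knots}. Let $\eta_{r+1} \le \eta < \eta_r$. The levels of $\mG_r$ are increasing by \eqref{eq:cross}, and the first is positive by \eqref{eq:A}. Since $\widehat\lambda_j = 1/t(G)$ for $j \in G \in \mG_r$, the vector $\widehat\lambda$ is well defined and ordered. For $t > 0$, the function $1/x + t \log x$ has derivative $(tx-1)/x^2$, so its unique minimum over $x > 0$ is at $1/t$. Hence $\widehat\lambda$ is the unique minimizer of $F_r$.

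For each $s > r$ we have $\eta \ge \eta_s$, and $\widehat\lambda$ is constant on the groups of $\mG_{s-1}$. So, by Lemma \ref{Lem:pool}, every ordered $\lambda \ne \widehat\lambda$ satisfies
\[
\mL(\lambda) = F_q(\lambda) \ge \cdots \ge F_r(\lambda) > F_r(\widehat\lambda) = \cdots = F_q(\widehat\lambda) = \mL(\widehat\lambda).
\]
Lemma \ref{Lem:trace} now gives $L(\Sigma) \ge \mL(\lambda) \ge \mL(\widehat\lambda) = L(\widehat\Sigma_\eta)$, with equality throughout only for $\Sigma = \widehat\Sigma_\eta$. \quad $\square$

\subsection*{Details for ties}
\emph{Proof of Theorem \ref{Thrm:ties}:}
If $\tilde d_k = \tilde d_{k+1}$, the right side of \eqref{eq:gap} is $-\eta \tilde d_k (\tilde a_k - \tilde a_{k+1}) \le 0$, and it vanishes at $\eta = 0$. So \eqref{eq:cross} and the equality of the levels at $\widetilde\eta_k(\mG)$ still hold. The proofs of Lemma \ref{Lem:pool} and of $\eta_r < \infty$ for $r \ge 2$ are therefore unchanged.

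For $0 \le \eta < \eta_r$, the levels of $\mG_r$ are strictly increasing, and by \eqref{eq:mean} so are those of $\mG_{r-1}$. Hence $\eta_r \le \eta_{r-1}$. At $\eta = \eta_r$, the levels of $\mG_r$ are nondecreasing, with equalities exactly at the $m$ minimizing indices, and the merger removes one of these equalities. By \eqref{eq:cross}, either $m = 1$ and $\eta_r < \eta_{r-1}$, or $m > 1$ and $\eta_{r-1} = \eta_r$ with $m-1$ minimizing indices. This proves the statements on the knots. It also shows that the mergers at $\eta = 0$, where the singletons have levels $1/d_j$, join all equal sample roots. If $\eta_{r+1} \le \eta < \eta_r$, then $\eta_r > 0$ and these mergers have been made in $\mG_r$. So $\widehat\lambda_k = \widehat\lambda_{k+1}$ whenever $d_k = d_{k+1}$.

The proof of Theorem \ref{Thrm:path} now shows that $\widehat\lambda$ uniquely minimizes $\mL$ and that $\widehat\Sigma_\eta$ minimizes $L$. Let $\Sigma$ be any minimizer of $L$. Then $\lambda = \widehat\lambda$, and by \eqref{eq:parts}, $e_k = 0$ whenever $d_k > d_{k+1}$, hence whenever $\lambda_k > \lambda_{k+1}$. Using $\tr(B^2) = \tr(\Lambda^{-2})$ and summing by parts,
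\[
\tr\{(B - \Lambda^{-1})^2\} = -2 \sum_{j=1}^q \lambda_j^{-1} (B_{jj} - \lambda_j^{-1}) = 2 \sum_{k<q} (\lambda_{k+1}^{-1} - \lambda_k^{-1}) e_k = 0.
\]
Thus $B = \Lambda^{-1}$, that is, $\Sigma = \widehat\Sigma_\eta$. \quad $\square$

\begin{thebibliography}{99}

\bibitem[{Ayer et al.(1955)}]{Ayer:1955}
\textsc{Ayer, M., Brunk, H.~D., Ewing, G.~M., Reid, W.~T.} \& \textsc{Silverman, E.} (1955).
An empirical distribution function for sampling with incomplete information.
\textit{Ann. Math. Statist.} {\bf 26}, 641--647.

\bibitem[{Barlow and Brunk(1972)}]{Barlow:1972}
\textsc{Barlow, R.~E.} \& \textsc{Brunk, H.~D.} (1972).
The isotonic regression problem and its dual.
\textit{J. Amer. Statist. Assoc.} {\bf 67}, 140--147.

\bibitem[{Best and Chakravarti(1990)}]{Best:1990}
\textsc{Best, M.~J.} \& \textsc{Chakravarti, N.} (1990).
Active set algorithms for isotonic regression; a unifying framework.
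\textit{Math. Programming} {\bf 47}, 425--439.

\bibitem[{Best et al.(2000)}]{Best:2000}
\textsc{Best, M.~J., Chakravarti, N.} \& \textsc{Ubhaya, V.~A.} (2000).
Minimizing separable convex functions subject to simple chain constraints.
\textit{SIAM J. Optim.} {\bf 10}, 658--672.

\bibitem[{Bogdan et al.(2013)}]{Bogdan:2013}
\textsc{Bogdan, M., van den Berg, E., Su, W.} \& \textsc{Cand\`es, E.} (2013).
Statistical estimation and testing via the sorted $\ell_1$ norm.
arXiv:1310.1969.

\bibitem[{Fan(1949)}]{Fan:1949}
\textsc{Fan, K.} (1949).
On a theorem of Weyl concerning eigenvalues of linear transformations I.
\textit{Proc. Nat. Acad. Sci. USA} {\bf 35}, 652--655.

\bibitem[{Gagneux et al.(2025)}]{Gagneux:2025}
\textsc{Gagneux, A., Massias, M.} \& \textsc{Soubies, E.} (2025).
Proximal operators of sorted nonconvex penalties.
arXiv:2506.15315.

\bibitem[{Lin and Perlman(1985)}]{Lin:1985}
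\textsc{Lin, S.~P.} \& \textsc{Perlman, M.~D.} (1985).
A Monte Carlo comparison of four estimators of a covariance matrix.
In \textit{Multivariate Analysis VI}, 411--429. Amsterdam: North-Holland.

\bibitem[{Matsuda and Miyatake(2021)}]{Matsuda:2021}
\textsc{Matsuda, T.} \& \textsc{Miyatake, Y.} (2021).
Piecewise monotone estimation in one-parameter exponential family.
arXiv:2108.13010.

\bibitem[{Stein(1975)}]{Stein:1975}
\textsc{Stein, C.} (1975).
\textit{Estimation of a covariance matrix}. Rietz Lecture, 39th Annual Meeting of the IMS, Atlanta.

\bibitem[{Szwagier et al.(2025)}]{Szwagier:2025}
\textsc{Szwagier, T., Olikier, G.} \& \textsc{Pennec, X.} (2025).
Eigengap sparsity for covariance parsimony.
arXiv:2504.10110.

\bibitem[{Takahashi and Nomura(2020)}]{Takahashi:2020}
\textsc{Takahashi, A.} \& \textsc{Nomura, S.} (2020).
Efficient path algorithms for clustered Lasso and OSCAR.
arXiv:2006.08965.

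\bibitem[{Tibshirani et al.(2011)}]{Tibshirani:2011}
\textsc{Tibshirani, R.~J., Hoefling, H.} \& \textsc{Tibshirani, R.} (2011).
Nearly-isotonic regression.
\textit{Technometrics} {\bf 53}, 54--61.

\bibitem[{Tyler and Yi(2018)}]{TY:2018}
\textsc{Tyler, D.~E.} \& \textsc{Yi, M.} (2018).
Lassoing eigenvalues.
arXiv:1805.08300. Journal version: \textit{Biometrika} {\bf 107} (2020), 397--414.

\bibitem[{Tyler and Yi(2019)}]{TY:2019}
\textsc{Tyler, D.~E.} \& \textsc{Yi, M.} (2019).
Shrinking the sample covariance matrix using convex penalties on the matrix-log transformation.
arXiv:1903.08281.

\bibitem[{Yi and Tyler(2026)}]{YT:2026}
\textsc{Yi, M.} \& \textsc{Tyler, D.~E.} (2026).
Robust regularized covariance matrix estimation: well-posedness and convergent algorithm.
arXiv:2603.27487.

\end{thebibliography}

\end{document}
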